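# The Centered Permutation Estimate Is the Balanced Out-Sample Error of an Explicit Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the centered permutation complexity measures. It does not bound the 0-1 generalization error, contrary to a conjecture of Magdon-Ismail. For the balanced error, it satisfies an equality. Given any binary hypothesis set, we construct a randomized classifier, generally outside the set, for whose balanced out-sample error the permutation estimate is exactly unbiased. The root mean square error of the estimate has the same order as that of a fresh test set as large as the data, whatever the hypothesis set. For bounded losses with $K$ labels, a set-valued predictor realizes out-sample the whole gap between the fits to true and permuted labels, up to $O(\sqrt{K/n})$. For arbitrary labels, half the gap can be realized in expectation, up to $O(\ln n/n)$, and one half is optimal.

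## 1 Introduction

Let $D=\{(x_i,y_i)\}_{i=1}^n$ be an *iid* sample on $\mathcal X\times\{\pm1\}$, and let $\mathcal H$ be any nonempty set of functions $h:\mathcal X\to\{\pm1\}$.[1] Write $e_{\rm in}$ and $e_{\rm out}$ for the in-sample and out-sample 0-1 errors. Magdon-Ismail (2010) bounded their difference by the ability of $\mathcal H$ to fit permuted labels. Since that quantity is biased on unbalanced data, he conjectured a better uniform bound in terms of the *centered permutation complexity*

$$\mathcal P^\circ=\mathbb E_\pi\left[\max_{h\in\mathcal H}\frac1n\sum_{i=1}^n(y_{\pi_i}-\bar y)h(x_i)\right],$$

where $\pi$ is a uniform permutation and $\bar y$ is the mean label. He also asked about other bounded losses. One problem underlies both questions: if a model fits the true labels better than shuffled ones, how much of the difference is real predictive power?

Suppose $k\ge1$ labels are positive and $m\ge1$ are negative. The effective sample size $N=km/n$ lies between $\frac12\min(k,m)$ and $\min(k,m)$. Let $P_+,P_-$ be the class conditional laws of $x$. A randomized classifier predicts $+1$ with probability $g(x)\in[0,1]$, and $h$ corresponds to $\chi_h=\mathbf 1\{h=+1\}$. The *balanced error* averages the error rates on the two classes:

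$$b_{\rm out}(g)=\tfrac12(1-P_+g+P_-g).$$

Its empirical version is $b_{\rm in}$. Define the *permutation estimate*

$$\hat b=\min_{h\in\mathcal H}b_{\rm in}(h)+\Pi,\qquad \Pi=\frac{\mathcal P^\circ}{2(1-\bar y^2)}.$$

As a uniform bound, the conjecture fails for both notions of error.

**Proposition 1** *For each $\rho\in(0,1)$ there are a distribution and a set $\mathcal H$, closed under negation, such that almost surely $\min_h e_{\rm in}(h)=0$, $\mathcal P^\circ\to\rho^2(2-\rho)$ and $\hat b\to\rho/2$. Yet every classifier has $e_{\rm out}\ge\rho/2$, and every $h\in\mathcal H$ has $b_{\rm out}=1/2$.*

Taking $\rho$ small shows that no learner can guarantee $e_{\rm out}\le\min_h e_{\rm in}(h)+c\mathcal P^\circ+o(1)$, for any constant $c$. The estimate $\hat b$ also appears far too optimistic, since no hypothesis beats chance. Our main result is that $\hat b$ is nevertheless correct: it is the error of a different classifier, which can be computed from $\mathcal H$ and the data.

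**Theorem 1** *There are randomized classifiers $g,\tilde g$, each making a prediction with two exact weighted empirical risk minimizations over $\mathcal H$, with the following properties. For every $\mathcal H$ and every distribution, conditionally on any labels with $k,m\ge1$:*

*(a)* $\ \mathbb E\,b_{\rm out}(g)=\mathbb E\,\hat b$;

*(b)* $\ \big(\mathbb E(b_{\rm out}(g)-\hat b)^2\big)^{1/2}\le 18/\sqrt N$;

*(c) for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|b_{\rm out}(\tilde g)-\hat b|\le C\,\frac{\ln(N+2)\,\ln(2/\delta)}{\sqrt N}.$$

Throughout, $C$ denotes an absolute constant. The bounds are two-sided and contain no complexity term. The order in (b) is already attained by a single hypothesis $h$, for which $g=\chi_h$ and $\hat b$ is a test error on $n$ points. When $k=m$, we have $\hat b=\min_h e_{\rm in}(h)+\frac12\mathcal P^\circ$, with half the coefficient of the original uniform bound.

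It follows that $\Pi$ is the unavoidable amount of overfitting, and that independent labels are essentially the worst case.

**Theorem 2** *Fix $\mathcal H$, class sizes $k,m\ge1$ and a law $\mu$ on $\mathcal X$. Let $\Pi(\mu)$ be the mean of $\Pi$ for $n$ iid inputs from $\mu$. Then*

$$\Pi(\mu)\le\inf_{\hat g}\ \sup_{P_+,P_-}\mathbb E\Big[b_{\rm out}(\hat g)-\min_{h\in\mathcal H}b_{\rm in}(h)\Big]\le\Pi(\mu)+\frac1{2\sqrt n},$$

*where $\hat g$ ranges over all learners and the supremum is subject to $\frac knP_++\frac mnP_-=\mu$.*

Now allow any label space $\mathcal Y$ and any loss $\ell(h(x),y)\in[0,1]$, with $e_{\rm in}$ the mean loss. Let $D^\pi=\{(x_i,y_{\pi_i})\}$, and define the *permutation gap*

$$\Gamma_\ell=\mathbb E_\pi\inf_h e_{\rm in}(h;D^\pi)-\inf_h e_{\rm in}(h;D).$$

Point predictions cannot realize this gap in general (Section 2.4), so we predict sets of labels. A *set predictor* includes $y$ in its output at $x$ with probability $f(x,y)\in[0,1]$. Its *skill* is its coverage minus its coverage by chance:

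$$\operatorname{sk}(f)=\mathbb Ef(x,y)-\mathbb Ef(x,y'),$$

where $(x,y)$ is a fresh example and $y'$ is an independent label.

**Theorem 3** *Let $n\ge2$. Parts (a) and (b) hold for every hypothesis set, $[0,1]$-valued loss and distribution.*

*(a) If $|\mathcal Y|=K$, an explicit set predictor $f$ learned from $D$ satisfies $\mathbb E(\operatorname{sk}(f)-\Gamma_\ell)^2\le CK/n$. Moreover, with probability at least $1-\delta$,*

$$|\operatorname{sk}(f)-\Gamma_\ell|\le C\sqrt{K/n}\,\ln n\,\ln(2/\delta).$$

*(b) For arbitrary $\mathcal Y$, an explicit set predictor $f$ learned from $D$ satisfies*

$$\big|\mathbb E\operatorname{sk}(f)-\tfrac12\mathbb E\Gamma_\ell\big|\le\frac{2+\ln n}{2n}.$$

*(c) For each $\rho\in(0,1)$ there is a problem with 0-1 loss and infinitely many labels in which every set predictor has skill at most $\rho^2$, while $\mathbb E\Gamma_\ell\ge(1-\frac2n)(1+(1-\rho)^2)\rho^2$. Hence the factor $\frac12$ in (b) cannot be increased.*

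For regression with labels in $[0,1]$ and a loss that is Lipschitz in the label, rounding to $K$ levels changes $\Gamma_\ell$ by $O(1/K)$. Part (a) then realizes the whole gap with root mean square error $O(n^{-1/3})$.

**Model Selection.** Given $M$ binary hypothesis sets, choose the one with the smallest $\hat b$. By Theorem 1(c) and a union bound, with probability at least $1-\delta$ its classifier $\tilde g$ has balanced error within $C\ln(N+2)\ln(2M/\delta)/\sqrt N$ of the best of the $M$ classifiers. This controls regret against the actual errors of the candidates, which one-sided bounds cannot do.

**Open Questions.** We do not obtain the confidence term $\sqrt{\ln(1/\delta)/N}$ in Theorem 1(c). Does some learner achieve it? What fraction of the gap is realizable when $K$ is proportional to $n$?

### 1.1 Related Work

(i) *Permutation methods.* Golland *et al.* (2005) asked how permutation statistics relate to generalization. Magdon-Ismail and Mertsalov (2010) used a permutation estimate for validation, and $\hat b$ adapts that idea to the balanced error. Zhang *et al.* (2017) popularized label randomization as a diagnostic. Garg *et al.* (2021) derive one-sided guarantees by mixing randomly labeled points into the training set.

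(ii) *Uniform bounds.* Rademacher, discrepancy and permutation penalties (Bartlett *et al.*, 2002; Magdon-Ismail, 2010; Tolstikhin *et al.*, 2015) bound the errors of members of $\mathcal H$. In Proposition 1, no such bound can certify a balanced error below $1/2$, whereas Theorem 1 delivers $\rho/2+o(1)$.

(iii) *Prediction by refitting.* Vadhan (2017) and Kothari and Livni (2018) use hybrid arguments to turn tests against random labels into weak learners. Inserting a test point with a trial label is also the mechanism of conformal prediction (Vovk *et al.*, 2005).

(iv) *Stability.* Second moment analysis of leave-one-out error goes back to Rogers and Wagner (1978), and Soloff *et al.* (2024) show that resampling creates stability. The tail bounds of Feldman and Vondrák (2019) and Bousquet *et al.* (2020) assume uniform stability, which our learners lack. Lemma 6 needs only stability averaged over the sample. It combines their multiscale idea with the forward and backward martingales of Aden-Ali *et al.* (2023b).

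The closest antecedent is the argument of Cover (1965); see also Cesa-Bianchi and Shamir (2011) and Dughmi *et al.* (2025). In leave-one-out form it runs as follows. Keep each label with probability $\theta$, replace it by a fair sign otherwise, and let $\Phi(\theta)$ be the expected maximum correlation with $\mathcal H$. Then $\Phi'(\theta)=\frac1n\sum_i y_i\gamma_i(\theta)$, where $\gamma_i\in[-1,1]$ does not depend on $y_i$. Predicting with mean $\int_0^1\gamma_i$ gives leave-one-out error $\min_h e_{\rm in}(h)+\frac12\mathcal R$, where $\mathcal R$ is the Rademacher complexity.

We borrow this telescoping, but three difficulties remain. The law of permuted labels depends on the label left out. A leave-one-out guarantee does not by itself give a comparable guarantee with high probability (Aden-Ali *et al.*, 2023a). Finally, with many labels, the dependence within a permuted sample changes the answer itself, as Theorem 3(c) shows.

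## 2 The Permutation Estimate as an Out-Sample Error

We construct the classifier, show that $\hat b$ is a leave-one-out average for it, and then pass to the out-sample error. Write $\|\cdot\|_p$ for the $L^p$ norm. We use two standard martingale facts.

**Lemma 1** *(a) (Pinelis, 1994) Let $d_1,\dots,d_s$ be martingale differences in a Euclidean space, with $|d_i|\le c$ and $\sigma^2=\sum_i\mathbb E[|d_i|^2\mid\text{past}]$. For $p\ge2$,*

$$\Big\|\sum_i d_i\Big\|_p\le C\min\big\{c\sqrt{ps},\ \sqrt p\,\|\sigma\|_p+pc\big\}.$$

*(b) Let $X_i\in[0,4]$ be adapted, $X=\sum_iX_i$ and $\hat X=\sum_i\mathbb E[X_i\mid\text{past}]$. For $p\ge1$, we have $\|X\|_p\le2\|\hat X\|_p+Cp$ and $\|\hat X\|_p\le2\|X\|_p+Cp$.*

Part (b) follows from $\mathbb Ee^{(X-2\hat X)/4}\le1$ and $\mathbb Ee^{(\hat X-2X)/8}\le1$. These hold because $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

### 2.1 The Classifier

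For any labeled list $Q$, define the optimal weighted fit

$$V(Q)=\max_{h\in\mathcal H}\Big[\frac1k\sum_{(x,+)\in Q}\chi_h(x)-\frac1m\sum_{(x,-)\in Q}\chi_h(x)\Big].$$

The weights do not vary with $Q$. Adding a positive example raises $V$ by an amount in $[0,1/k]$. Adding a negative example lowers it by an amount in $[0,1/m]$.

The centered labels equal $2m/n$ or $-2k/n$, and $1-\bar y^2=4km/n^2$. Therefore $\Pi=\frac12\mathbb E_\pi V(D^\pi)$. Also $\min_hb_{\rm in}(h)=\frac12(1-V(D))$, so

$$\hat b=\tfrac12(1-\Gamma),\qquad\Gamma=V(D)-\mathbb E_\pi V(D^\pi).$$

Let $J$ count the positive examples that receive a negative label under $\pi$. Set $\lambda_j=\mathbb P(J>j)$ for $0\le j<\min(k,m)$. Then $\sum_j\lambda_j=\mathbb EJ=N$.

Let $A$ consist of the first $k-1$ positive inputs, and $B$ of the $m$ negative inputs. Form two random labelings of these $n-1$ inputs, choosing all subsets uniformly and independently:

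- $Q_j^+$ flips $j$ labels in $A$ and $j$ labels in $B$;
- $Q_j^-$ flips $j$ labels in $A$ and $j+1$ labels in $B$.

With expectations over the flips only, define

$$g(x;A,B)=\sum_j\lambda_j\,\mathbb E\Big[V(Q_j^++(x,+))-V(Q_j^+)+V(Q_j^-)-V(Q_j^-+(x,-))\Big].$$

This is a probability without any rescaling, because

$$0\le g\le N\Big(\frac1k+\frac1m\Big)=1.$$

To sample a prediction, draw $j$ with probability $\lambda_j/N$. With probability $m/n$, compute $k$ times the first increment; otherwise compute $m$ times the second. Predict $+1$ with the computed probability. This takes two evaluations of $V$.

Up to a term independent of $x$, the classifier equals

$$\phi(x;A,B)=\sum_j\lambda_j\,\mathbb E\big[V(Q_j^++(x,+))-V(Q_j^-+(x,-))\big].$$

Consequently

$$b_{\rm out}(g)-\hat b=\tfrac12\big[(\Gamma-P_+\phi)+P_-\phi\big].\tag{1}$$

The two lists in each term of $\phi$ can be coupled to differ by one exchange of labels. Such an exchange moves $V$ by at most $1/k+1/m=1/N$, so $|\phi|\le1$.

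For a list $S=(z_1,\dots,z_t)$, let $S_{-r}$ omit entry $r$.

**Lemma 2** *If $S$ lists the $k$ positive inputs of $D$, then $\frac1k\sum_r\phi(z_r;S_{-r},B)=\Gamma$. If $S$ is any list of $m+1$ inputs, then $\sum_r\phi(z_r;A,S_{-r})=0$.*

**Proof:** Let $F_j$ be the mean of $V$ when $j$ uniformly chosen labels are flipped in each class of $D$. Conditioning on $J$ gives $\mathbb E_\pi V(D^\pi)=\mathbb EF_J$.

For the first identity, take $r$ uniform. Then $Q_j^++(z_r,+)$ flips a uniform $j$-subset of each class, and $Q_j^-+(z_r,-)$ flips a uniform $(j+1)$-subset of each. The average is thus

$$\sum_j\lambda_j(F_j-F_{j+1})=F_0-\mathbb EF_J=\Gamma.$$

For the second identity, again take $r$ uniform. Both lists flip a uniform $j$-subset of $A$ and give the label $+$ to a uniform $(j+1)$-subset of $S$. Their contributions cancel. ∎

Given the labels, the inputs are independent, with law $P_+$ or $P_-$ according to class. The first identity gives $\mathbb EP_+\phi=\mathbb E\Gamma$. The second, applied to $B$ and one ghost input from $P_-$, gives $\mathbb EP_-\phi=0$. By (1), this proves Theorem 1(a).

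### 2.2 From Leave-One-Out to Out-Sample

A *score of size $t$* is a function $u(z;z_1,\dots,z_{t-1})$ symmetric in its last $t-1$ arguments. For a list $S$ of length $t$, put $u_r(S)=u(z_r;S_{-r})$ and $\mathbf u(S)=(u_r(S))_{r\le t}$. We norm such vectors by $|\mathbf u|^2=\frac1t\sum_ru_r^2$.

Call a score *$\beta$-stable* if it takes values in $[-1,1]$ and $|\mathbf u(S)-\mathbf u(S')|\le\beta$ whenever $S,S'$ differ in one entry. Individual predictions may still change by a constant.

#### 2.2.1 Permuting Labels Creates Stability

**Lemma 3** *Let $I$ be a uniform $s$-subset of $\{1,\dots,t\}$, with $s\ge1$, and suppose $|G(I)|\le a$. The vector with entries $c_r=\mathbb E[G\mid r\in I]-\mathbb EG$ satisfies $|\mathbf c|\le a/\sqrt s$.*

**Proof:** The $c_r$ sum to zero. Put $Y=\frac1s\sum_{r\in I}c_r$. Then $\mathbb E[GY]=|\mathbf c|^2$, while the variance formula for sampling without replacement gives $\mathbb EY^2\le|\mathbf c|^2/s$. Apply Cauchy–Schwarz. ∎

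**Lemma 4** *For fixed $B$, the score $(x;A)\mapsto\phi(x;A,B)$ of size $k$ is $7/\sqrt N$-stable. For fixed $A$, so is the score $(x;B)\mapsto\phi(x;A,B)$ of size $m+1$.*

**Proof:** Consider the first score, and lists $S,S'$ differing in one entry. For $I\subseteq\{1,\dots,k\}$ with $|I|\le m$, flip the labels in $I$ and in a uniform $|I|$-subset of $B$. Let $G(I)$ be the difference between the resulting means of $V$ for $S$ and for $S'$. Then $|G|\le\max(1/k,1/m)\le1/N$. With $I_j$ a uniform $j$-subset,

$$u_r(S)-u_r(S')=\sum_j\lambda_j\big(\mathbb E[G(I_j)\mid r\notin I_j]-\mathbb E[G(I_{j+1})\mid r\in I_{j+1}]\big).$$

The unconditional means telescope to $G(\emptyset)-\mathbb EG(I_J)$, whose absolute value is at most $2/N$. Apply Lemma 3 to $I_{j+1}$ and to the complement of $I_j$:

$$|\mathbf u(S)-\mathbf u(S')|\le\frac2N+\frac1N\,\mathbb E\sum_{j<J}\Big(\frac1{\sqrt{k-j}}+\frac1{\sqrt{j+1}}\Big).$$

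The inverse square roots of $J$ distinct positive integers sum to at most $2\sqrt J$. Since $\mathbb E\sqrt J\le\sqrt N$ and $N\ge\frac12$, the bound is at most $2/N+4/\sqrt N\le7/\sqrt N$.

For the second score, let $I$ be the $(j+1)$-subset of $S$ labeled $+$. Term $j$ has the form $\mathbb E[G_j(I)\mid r\in I]-\mathbb E[G_j(I)\mid r\notin I]$, with $|G_j|\le1/N$. The unconditional means cancel, and the same calculation applies with subset sizes $j+1$ and $m-j$. ∎

#### 2.2.2 Concentration for Stable Scores

Evaluate the score on iid variables $Z_1,\dots,Z_t$. Let $E_r$ integrate out $Z_r$, and let $E_R$ integrate out the variables indexed by $R$. Define

$$\Delta(u)=\frac1t\sum_r(u_r-E_ru_r).$$

**Lemma 5** *A $\beta$-stable score of size $t$ satisfies $\|\Delta(u)\|_2\le t^{-1/2}+\beta$ and*

$$\Big\|E_1u_1-\frac1t\sum_ru_r\Big\|_2\le t^{-1/2}+(1+\sqrt2)\beta.$$

**Proof:** The case $t=1$ is immediate. Otherwise, obtain $S'$ by resampling $Z_2$. Stability and symmetry give $\mathbb E(u_1(S)-u_1(S'))^2\le t\beta^2/(t-1)$, so $\|(1-E_2)u_1\|_2\le\beta$.

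Put $d_r=(1-E_r)u_r$. The $E_r$ are commuting orthogonal projections, so

$$\mathbb E[d_1d_2]=\mathbb E\big[(1-E_1)(1-E_2)u_1\cdot(1-E_1)(1-E_2)u_2\big]\le\beta^2.$$

Since $\mathbb Ed_r^2\le1$, we obtain $\mathbb E\Delta(u)^2\le1/t+\beta^2$.

Given $Z_3,\dots,Z_t$, the variables $E_1u_1$ and $E_2u_2$ are iid. Hence $\|E_1u_1-E_2u_2\|_2=\sqrt2\|(1-E_2)E_1u_1\|_2\le\sqrt2\beta$. The triangle inequality finishes the proof. ∎

To obtain exponential tails, we average over a short window of sample sizes.

**Lemma 6** *Let $Z_1,\dots,Z_n$ be iid, let $1\le w\le n/2$ be an integer, and let $\beta\ge n^{-1/2}$. For $n-w<t\le n$, let $u^t$ be a $\beta$-stable score of size $t$. Let $\bar\Delta$ be the average of $\Delta(u^t)$ over a uniform such $t$ and a uniform $t$-element subsample. For $p\ge2$,*

$$\|\bar\Delta\|_p\le Cp\big(\beta\ln(n/w)+1/w\big).$$

**Proof:** Let $T_s$ average a score after resampling each of its last $t-1$ arguments independently with probability $q=1-e^{-s}$. Then $T_sT_s=T_{2s}$. We use only $0<s\le1$, so $sn/4\le qt\le sn$. Let $R$ contain each index in $\{1,\dots,t\}$ independently with probability $q$, and write $\operatorname{Av}_R$ for the mean over $R$. Thus

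$$(T_su)_r=\operatorname{Av}_R E_{R\setminus\{r\}}u_r.$$

*Step 1: smoothing changes a stable score little.* For fixed $R$, the vector $\mathbf u-E_R\mathbf u$ is a sum of $|R|$ martingale differences of norm at most $\beta$. By Lemma 1(a), its $L^p$ norm is at most $C\beta\sqrt{p|R|}$. Also, $(T_su)_r$ differs from $\operatorname{Av}_RE_Ru_r$ by at most $2q\le2\beta\sqrt{sn}$. By Minkowski's inequality, $v=u-T_su$ satisfies

$$\big\||\mathbf v|\big\|_p\le C\beta\sqrt{psn}.\tag{2}$$

*Step 2: a smoothed score behaves like a holdout estimate.* Let $v$ be any score with values in $[-2,2]$. Then

$$\Delta(T_sv)=\frac1{qt}\operatorname{Av}_R\sum_{r\in R}(1-E_r)E_{R\setminus\{r\}}v_r.$$

Condition on $R$ and on the variables outside $R$. Summand $r$ then depends on $Z_r$ alone, so the summands are independent, centered and bounded by $4$. Their total variance is at most $E_RX$, where $X=\sum_{r\in R}v_r^2$.

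Apply Jensen's inequality and then Lemma 1(b), revealing $R$ one index at a time with the sample known. This gives

$$\|E_RX\|_{p/2}\le\|X\|_{p/2}\le2qt\big\||\mathbf v|\big\|_p^2+Cp.$$

Lemma 1(a) and Jensen's inequality over $R$ now yield

$$\|\Delta(T_sv)\|_p\le C\Big(\sqrt{\frac p{sn}}\,\big\||\mathbf v|\big\|_p+\frac p{sn}\Big).\tag{3}$$

*Step 3: sum over scales.* Put $s_l=2^lw/n$, and let $L$ be the first index with $s_L>1/2$. Then $s_L\le1$ and $1\le L\le\log_2(n/w)$. Decompose each $u=u^t$ as

$$u=(u-T_{s_0}u)+\sum_{l=0}^{L-1}T_{s_l}(u-T_{s_l}u)+T_{s_L}u.$$

By (2) and (3), term $l$ of the sum contributes at most $Cp(\beta+2^{-l}/w)$ to $\|\bar\Delta\|_p$. By (3), the last term contributes at most $Cp\beta$.

*Step 4: the window controls the first term.* Put $v^t=u^t-T_{s_0}u^t$ and $\eta_t=v^t(Z_t;Z_1,\dots,Z_{t-1})$. The remaining part of $\bar\Delta$ is the average, over all orderings of the sample, of

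$$M=\frac1w\sum_{t=n-w+1}^n(\eta_t-E_t\eta_t).$$

It therefore suffices to bound $\|M\|_p$. The summands are martingale differences with total conditional variance at most $\sum_tE_t\eta_t^2$.

Let $\mathcal G_t$ consist of the events invariant under permutations of the first $t$ variables. These $\sigma$-fields increase as $t$ decreases. Moreover, $\eta_t$ is $\mathcal G_{t-1}$-measurable and $\mathbb E[\eta_t^2\mid\mathcal G_t]=|\mathbf v^t|^2$. Apply Lemma 1(b) forward in time, then backward in time, and finally use (2) with $s_0n=w$:

$$\Big\|\sum_tE_t\eta_t^2\Big\|_{p/2}\le2\Big\|\sum_t\eta_t^2\Big\|_{p/2}+Cp\le4\sum_t\big\||\mathbf v^t|\big\|_p^2+Cp\le Cp(w^2\beta^2+1).$$

Lemma 1(a) gives $\|M\|_p\le Cp(\beta+1/w)$. ∎

#### 2.2.3 Proof of Theorem 1(b) and (c)

Both scores in Lemma 4 have size at least $N$. By Lemmas 2 and 5, each of $\|\Gamma-P_+\phi\|_2$ and $\|P_-\phi\|_2$ is at most

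$$\frac{1+7(1+\sqrt2)}{\sqrt N}<\frac{18}{\sqrt N}.$$

Equation (1) gives (b).

For (c), assume $N\ge16$; otherwise take $\tilde g=g$ and enlarge $C$. Put $w_+=\lceil k/\sqrt N\rceil\le k/2$ and $w_-=\lceil m/\sqrt N\rceil\le m/2$. Choose integers $k',m'$ independently and uniformly subject to

$$k-w_+<k'\le k,\qquad m-w_-<m'+1\le m.$$

Choose uniform subsamples $A'$ of $k'-1$ positive inputs and $B'$ of $m'$ negative inputs. Let $\tilde g$ be the average of $g(\cdot\,;A',B')$, constructed with $k',m'$ in place of $k,m$. Define $\tilde\phi$ likewise. Sampling from $\tilde g$ still takes two minimizations.

The effective sizes are at least $N/2$, so all the scores are $10/\sqrt N$-stable. Let $\tilde\Gamma$ be the average of $\Gamma$ over subsamples with $k'$ positives and $m'$ negatives. Apply Lemma 6 to one class with the other held fixed, and then average over the other class. Lemma 2 identifies the leave-one-out means, giving

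$$\|\tilde\Gamma-P_+\tilde\phi\|_p+\|P_-\tilde\phi\|_p\le\frac{Cp\ln N}{\sqrt N}.\tag{4}$$

It remains to compare $\tilde\Gamma$ with $\Gamma$. Delete one example from a class of size $c\ge2$, say the positive class, and let $c'$ be the other size. With the weights updated, the fit to the true labels changes by at most $1/c$.

Couple the permuted labels as follows. If the input to be deleted carries $-$, first exchange its label with that of a uniform input carrying $+$. Then delete it. The resulting labeling is uniform. For every $h$, the positive mean changes by at most $1/c$. The negative mean changes by at most $1/c'$, and only with probability $c'/(c+c')$. Thus $\Gamma$ changes by at most $3/c$.

Summing over deletions gives $|\tilde\Gamma-\Gamma|\le C/\sqrt N$. Combine this with (1) and (4), and apply Markov's inequality with $p=\max\{2,\ln(1/\delta)\}$. ∎

**Commentary.** (i) Parts (a) and (b), written in terms of $\Gamma$, use only the symmetry of $V$ and the ranges of its increments. They remain valid if a fixed regularizer is subtracted inside the maximum. (ii) A heuristic optimizer need not have these increments, and we make no claim for one. (iii) Part (a) implies $\mathbb Eb_{\rm out}(g)\le\inf_hb_{\rm out}(h)+\mathbb E\Pi$. The penalty depends only on the pooled inputs and class sizes; no separate capacity assumption on the minority class is needed.

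### 2.3 Optimality, and Failure of the Uniform Bound

**Proof of Theorem 2:** If $P_+=P_-=\mu$, every learner has balanced error $1/2$. Exchangeability gives $\mathbb E\min_hb_{\rm in}(h)=1/2-\Pi(\mu)$, which proves the lower bound.

For any admissible $P_+,P_-$, Theorem 1(a) achieves the value $\mathbb E\Pi$. The penalty $\Pi$ is symmetric in the inputs, and replacing one changes it by at most

$$\frac12\Big(\frac kn\cdot\frac1k+\frac mn\cdot\frac1m\Big)=\frac1n.$$

Up to order, an iid sample from $\mu$ consists of $\kappa$ draws from $P_+$ and $n-\kappa$ from $P_-$. Here $\kappa$ is binomial with mean $k$ and variance $N$. Coupling the two samples gives

$$|\mathbb E\Pi-\Pi(\mu)|\le\frac{\mathbb E|\kappa-k|}n\le\frac{\sqrt N}n\le\frac1{2\sqrt n}.\qquad∎$$

**Proof of Proposition 1:** Let $x$ be uniform on $[0,1]$, and put $\Omega=[0,\rho]$. Let $y$ be a fair sign on $\Omega$ and $-1$ elsewhere. Every classifier has $e_{\rm out}\ge\rho/2$.

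Let $\mathcal H$ contain all functions that are constant outside some finite subset of $\Omega$. Each has balanced error $1/2$, and almost surely one fits the data perfectly. Maximizing separately inside and outside $\Omega$ gives

$$\mathcal P^\circ=\mathbb E_\pi\Big[\frac1n\sum_{x_i\in\Omega}|y_{\pi_i}-\bar y|+\Big|\frac1n\sum_{x_i\notin\Omega}(y_{\pi_i}-\bar y)\Big|\Big].$$

The second term has mean at most $n^{-1/2}$, by the variance formula for sampling without replacement. In the first, $\mathbb E_\pi|y_{\pi_i}-\bar y|=1-\bar y^2\to\rho(2-\rho)$. Both claimed limits follow. ∎

### 2.4 General Bounded Losses

We first explain the need for sets. Take $x$ uniform on $[0,1]$ and squared loss. Let $y$ be uniform on $\{0,1\}$ for $x\le\frac12$, and let $y=\frac12$ otherwise. Let $\mathcal H$ contain the $[0,1]$-valued functions equal to $\frac12$ outside a finite subset of $[0,\frac12]$. Then $\Gamma_\ell\to1/16$. But $\mathbb E[y\mid x]$ is constant, so every point predictor has the same risk on true pairs as on independent pairs.

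For the proof of Theorem 3, put

$$W(Q)=\sup_h\sum_{(x,y)\in Q}\big(1-\ell(h(x),y)\big),$$

so that $n\Gamma_\ell=W(D)-\mathbb E_\pi W(D^\pi)$. Adding a pair raises $W$ by an amount in $[0,1]$. Replacing a pair changes it by at most $1$.

**Proof of Theorem 3(a):** We may assume $n\ge16$. Let $q_Q$ be the empirical label distribution of a list $Q$. Draw $\theta$ uniformly from $[0,1]$. Form $Q^\theta$ by independently keeping each label with probability $\theta$ and otherwise redrawing it from $q_Q$. Define

$$f_Q(x,y)=\mathbb E\big[W(Q^\theta+(x,y))-W(Q^\theta)\big]\in[0,1],$$

$$u((x,y);Q)=f_Q(x,y)-\sum_{y'}q_Q(y')f_Q(x,y').$$

Fix a list $S$ of $t\ge2$ examples. The number $u_r(S)$ is the mean of a $[-1,1]$-valued function of $t$ independent labels from $q_{S_{-r}}$. Let $u_r^*(S)$ be its mean when these labels come from $q_S$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give

$$(u_r-u_r^*)^2\le2t\,\chi^2(q_{S_{-r}}\,\|\,q_S)=\frac{2t}{(t-1)^2}\Big(\frac1{q_S(y_r)}-1\Big).$$

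The average of $1/q_S(y_r)$ is at most $K$, so $|\mathbf u-\mathbf u^*|\le3\sqrt{K/t}$.

Let $\Phi_S(I)$ be the mean of $W$ when labels in $I$ are kept and the rest are redrawn from $q_S$. Let $I_\theta$ contain each index independently with probability $\theta$. Then

$$u_r^*=\int_0^1\mathbb E\big[\Phi_S(I_\theta\cup\{r\})-\Phi_S(I_\theta\setminus\{r\})\big]\,d\theta.$$

The integrands sum to $\frac d{d\theta}\mathbb E\Phi_S(I_\theta)$, as in the formula of Owen (1972). Hence $\sum_ru_r^*=W(S)-\Phi_S(\emptyset)$.

A bootstrap sample of labels can be given the original label counts by changing at most $\frac12\sqrt{Kt}$ entries on average. Shuffle both versions by the same uniform permutation; this extends the coupling in Lemma 5 of Magdon-Ismail (2010). It gives $|\Phi_S(\emptyset)-\mathbb E_\pi W(S^\pi)|\le\frac12\sqrt{Kt}$, and therefore

$$\Big|\frac1t\sum_ru_r(S)-\Gamma_\ell(S)\Big|\le4\sqrt{K/t}.\tag{5}$$

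If $S,S'$ differ in one example, their label distributions are within $1/t$ in total variation. Coupling the redraws gives $|\Phi_S-\Phi_{S'}|\le2$. Bessel's inequality for the orthonormal variables $(\mathbf 1\{r\in I_\theta\}-\theta)/\sqrt{\theta(1-\theta)}$ now yields

$$|\mathbf u^*(S)-\mathbf u^*(S')|\le\int_0^1\frac{2\,d\theta}{\sqrt{t\,\theta(1-\theta)}}<\frac7{\sqrt t}.$$

Thus $u$ is $13\sqrt{K/t}$-stable.

Let $w=\lceil\sqrt n\rceil$. Define $f$ by averaging $f_Q$ over a uniform integer $t\in(n-w,n]$ and a uniform $(t-1)$-element subsample $Q$.

The mean of $u(\cdot\,;Q)$ on a fresh example differs from $\operatorname{sk}(f_Q)$ by at most the total variation distance between $q_Q$ and the true label distribution. That distance has mean at most $\frac12\sqrt{K/(t-1)}$. By Lemma 1(a), its $L^p$ norm is at most $C\sqrt{(K+p)/n}$.

Finally, deleting one of $t$ examples changes $\Gamma_\ell$ by at most $C/t$. Indeed, splicing its index out of its cycle leaves a uniform permutation and affects at most two pairs. Together with (5), these bounds give

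$$\|\operatorname{sk}(f)-\Gamma_\ell\|_p\le\|\bar\Delta\|_p+C\sqrt{(K+p)/n}.$$

Lemma 5 gives the second moment bound. Lemma 6 and Markov's inequality give the tail bound. ∎

With infinitely many labels, the comparison to the bootstrap is unavailable. We instead grow a permutation one link at a time.

**Proof of Theorem 3(b):** A *chain of length $c$* is a list $(x_0,y_1),(x_1,y_2),\dots,(x_{c-1},y_c)$ built from $c+1$ iid examples. Let $\omega(a,c)$ be the mean of $W$ on $a$ iid examples together with an independent chain of length $c$.

For $1\le c\le n-1$, split $D$ into $a=n-c-1$ intact examples and $c+1$ others, indexed $0,\dots,c$. Let $Q$ contain the intact examples and the first $c-1$ pairs of the chain. Define

$$f_c(x,y)=W\big(Q+(x_{c-1},y_c)+(x,y)\big)-W\big(Q+(x_{c-1},y_c)\big),$$

$$f_c'(x,y)=W\big(Q+(x_{c-1},y)+(x,y_c)\big)-W\big(Q+(x_{c-1},y)\big).$$

Both lie in $[0,1]$. Their subtracted terms do not involve $x$, so they do not affect the skill.

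For a true pair $(x,y)$, the leading terms have means $\omega(a+1,c)$ and $\omega(a,c+1)$. For independent $x,y$, they have equal means, because $y$ and $y_c$ are then exchangeable given the other arguments. Here we use that $x_c$ appears in neither list. Thus

$$\mathbb E[\operatorname{sk}(f_c)-\operatorname{sk}(f_c')]=\omega(n-c,c)-\omega(n-c-1,c+1).$$

The set predictor $f=\frac12+\frac1{2n}\sum_{c=1}^{n-1}(f_c-f_c')$ therefore satisfies

$$2n\,\mathbb E\operatorname{sk}(f)=\omega(n-1,1)-\omega(0,n).$$

The first term is within $1$ of $\mathbb EW(D)$. For the second, list the cycles of $\pi$ consecutively. Changing one pair per cycle turns $D^\pi$ into a chain of length $n$, ending in a fresh label. The expected number of cycles is at most $1+\ln n$. Hence $|\omega(0,n)-\mathbb EW(D^\pi)|\le1+\ln n$. ∎

The factor $\frac12$ arises because this construction averages two predictors. In the following example, the gap counts the same dependence twice.

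**Proof of Theorem 3(c):** Put $\Omega=[0,\rho]$ and $\Omega'=(\rho,1]$. Draw $(x,y)$ uniformly from the unit square, and replace $y$ by $x$ if both lie in $\Omega$. The marginals remain uniform. The joint law is at total variation distance $\rho^2$ from their product, so every skill is at most $\rho^2$.

Adjoin a label $*$ that never occurs. Let $\mathcal H$ contain the functions that equal $*$ outside a finite set and obey two rules:

1. If $x\in\Omega$ and $h(x)\in\Omega$, then $h(x)=x$.
2. If $x\in\Omega'$ and $h(x)=z\in\Omega$, then $h(z)\notin\Omega'$.

Almost surely, the function that interpolates $D$ and equals $*$ elsewhere obeys both rules. So the true labels are fitted without error.

An index $i$ lies on a cycle of $\pi$ of length at least three with probability $1-2/n$. Condition on this event.

With probability $\rho^2$, the pair $(x_i,y_{\pi_i})$ lies off the diagonal in $\Omega\times\Omega$. Rule 1 then forces an error on it.

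With probability $\rho^2(1-\rho)^2$, we have $x_i=y_i\in\Omega$, $x_{\pi^{-1}(i)}\in\Omega'$ and $y_{\pi_i}\in\Omega'$. Rule 2 then forces an error on $(x_{\pi^{-1}(i)},y_i)$ or on $(x_i,y_{\pi_i})$.

Each pair of the latter kind has exactly one coordinate in $\Omega$, and that coordinate determines $i$. No error is counted twice, so summing over $i$ gives

$$\mathbb E\Gamma_\ell\ge\Big(1-\frac2n\Big)\big(1+(1-\rho)^2\big)\rho^2.\qquad∎$$

## Footnotes

[1] We assume that all suprema are measurable. Closure under negation is not required.

## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023a). The one-inclusion graph algorithm is not always optimal. In *Proc. COLT*.

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023b). Optimal PAC bounds without uniform convergence. In *Proc. FOCS*.

Bartlett, P. L., Boucheron, S., and Lugosi, G. (2002). Model selection and error estimation. *Machine Learning*, **48**, 85–113.

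Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. In *Proc. COLT*.

Cesa-Bianchi, N. and Shamir, O. (2011). Efficient online learning via randomized rounding. In *Proc. NIPS*.

Cover, T. M. (1965). Behavior of sequential predictors of binary sequences. In *Trans. 4th Prague Conference on Information Theory*.

Dughmi, S., Kalayci, Y., and York, G. (2025). Is transductive learning equivalent to PAC learning? In *Proc. ALT*.

Feldman, V. and Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Proc. COLT*.

Garg, S., Balakrishnan, S., Kolter, J. Z., and Lipton, Z. C. (2021). RATT: Leveraging unlabeled data to guarantee generalization. In *Proc. ICML*.

Golland, P., Liang, F., Mukherjee, S., and Panchenko, D. (2005). Permutation tests for classification. In *Proc. COLT*, pages 501–515.

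Kothari, P. K. and Livni, R. (2018). Improper learning by refuting. In *Proc. ITCS*.

Magdon-Ismail, M. (2010). Permutation complexity bound on out-sample error. In *Proc. NIPS*.

Magdon-Ismail, M. and Mertsalov, K. (2010). A permutation approach to validation. In *Proc. SDM*.

Owen, G. (1972). Multilinear extensions of games. *Management Science*, **18**, 64–79.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, **22**, 1679–1706.

Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, **6**, 506–514.

Soloff, J. A., Barber, R. F., and Willett, R. (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research*, **25**.

Tolstikhin, I., Zhivotovskiy, N., and Blanchard, G. (2015). Permutational Rademacher complexity: a new complexity measure for transductive learning. In *Proc. ALT*.

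Vadhan, S. (2017). On learning vs. refutation. In *Proc. COLT*.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Zhang, C., Bengio, S., Hardt, M., Recht, B., and Vinyals, O. (2017). Understanding deep learning requires rethinking generalization. In *Proc. ICLR*.
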